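# Gaussian fluctuations of the index and of eigenvalue multiplicities in sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of eigenvalues below a threshold $\lambda$, and the multiplicity of $\lambda$, for $N\times N$ adjacency matrices of random graphs with bounded mean degree and i.i.d. nonzero edge weights. For Erdős–Rényi graphs we prove a joint central limit theorem at all real thresholds, including the atoms of the limiting spectrum, with a cavity formula for the variance. The index variance is of order $N$ for every $\lambda$, and we evaluate its prefactor explicitly at $\lambda=0$. We also treat prescribed degrees with a convergent second moment and a positive fraction of degrees at least three. There we prove the central limit theorem and the variance formula, with possibly zero variance, at every threshold that is almost surely not an eigenvalue of a finite weighted tree. This omits at most countably many thresholds, and only $\lambda=0$ if the weight law has no atoms. Nothing is assumed about localization.

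## I. Introduction

The index $\mathcal K_N(\lambda)$ of a symmetric matrix is the number of its eigenvalues strictly below $\lambda$. For a Hessian and $\lambda=0$, it counts unstable directions. In the Gaussian ensembles its typical fluctuations are normal, with a variance of order $\ln N$ [2,3].

Sparse graphs behave differently. Using replicas, Metz and Stariolo [1] predicted a variance $\sigma^2(\lambda)N$ for arbitrary degree distributions. They expressed $\sigma^2$ through the cavity equation in the limit of a vanishing regularizer, found $\sigma^2(0)=0$, and observed Gaussian fluctuations numerically. Their method was later extended, also heuristically, to large deviations [4].

At bounded mean degree, central limit theorems are known for sufficiently regular linear statistics [5–7]. He [8] treated the counting function when the mean degree grows as a power of $N$. The closest rigorous result is due to Glasgow, Kwan, Sah and Sawhney [9]. They proved a central limit theorem for the nullity of the unweighted Erdős–Rényi graph, whose leading order had been found in [10].

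The index presents two difficulties. It depends on the resolvent on the real axis, where the cavity equation can have many solutions. Moreover, the limiting spectrum can have a dense set of atoms [11]. At an atom, the multiplicity $\mathcal D_N(\lambda)$ is of order $N$ and the resolvent diverges.

In this paper we prove joint Gaussian limits for $\mathcal K_N$ and $\mathcal D_N$. For weighted Erdős–Rényi graphs every real threshold is allowed. For prescribed degrees, under the conditions of Section III, we exclude a countable set of *resonant* thresholds. At non-resonant thresholds our formulas confirm the variances predicted in [1]. At $\lambda=0$, in the Erdős–Rényi case, the prediction $\sigma^2(0)=0$ holds if zero eigenvalues count one half, as they do in the integral representation of [1]. It fails for the number of negative eigenvalues.

The main step is to show that the effect of one vertex on the index becomes local once $o(\sqrt N)$ vertices are made absorbing. This perturbation is modelled on the pinning used in rank problems [13]. Deducing normality from local increments is an established strategy [12]. We also adapt leaf removal [14], the mass transport of Salez [11], the two-copy criterion of Aldous and Bandyopadhyay [15], and the hyperbolic contraction of Froese, Hasler and Spitzer [16]. The quadratic form in Section V was suggested by Forster's isotropic normalization [17].

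Section II relates the index to the resolvent, and Section III gives the models and the theorems. Section IV analyses the cavity equation on the real axis, and Section V connects it with the finite graph. The limit theorems are proved in Section VI.

## II. The general setting

Let $B$ be real symmetric, and let $\Pi_S$ be the coordinate projection on a set $S$ of *absorbing* vertices. Put
$$M=\lambda-B+i\Pi_S .$$
Taking the imaginary part of $\phi^*M\phi$ shows that the eigenvalues $\mu$ of $M$ lie in the closed upper half-plane, and that
$$\ker M=\ker M^*=\{\phi:\ B\phi=\lambda\phi,\ \phi_S=0\}.$$
Define
$$\mathcal K(M)=\sum_{\mu\ne0}\Big(1-\frac{\arg\mu}{\pi}\Big),\qquad \mathcal D(M)=\dim\ker M .$$
For $S=\emptyset$ these are the index of $B$ and the multiplicity of $\lambda$.

The *field* at $v$ is $g_v=\lim_{z\to0}(M+z)^{-1}_{vv}$. It lies in the closed lower half-plane or equals $\infty$. Set
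$$\xi(\infty)=(0,1),\qquad \xi(0)=(1,-1),\qquad \xi(g)=\Big(1-\frac{\arg(1/g)}{\pi},\,0\Big)\ \text{ otherwise}. \tag{1}$$

**Lemma 1.** Deleting the vertex $v$ subtracts exactly $\xi(g_v)$ from $(\mathcal K,\mathcal D)$. If $M\phi=a\mathbf 1_v$ with $(\phi_v,a)\ne(0,0)$, then $g_v=\phi_v/a$.

*Proof.* Let $M^{(v)}$ be the minor. The rational function
$$m(z)=\frac{\det(M+z)}{\det(M^{(v)}+z)}=\frac1{(M+z)^{-1}_{vv}}$$
maps the upper half-plane into itself. By continuity from $i\infty$, its argument is the difference between the sums $\sum\arg(\mu+z)$ for the two matrices. At zero, $m$ is either finite and nonzero, or asymptotic to $bz$ or $-b/z$ with $b>0$. As $z\to0$ along the ray of angle $\varphi$,
$$\sum_\mu\Big(1-\frac{\arg(\mu+z)}\pi\Big)\longrightarrow \mathcal K+\Big(1-\frac\varphi\pi\Big)\mathcal D .$$
Comparing the two matrices for all $\varphi\in(0,\pi)$ gives (1).

For the second claim, if $a=0$ then the resolvent has a pole at $v$. If $a\neq0$, then $\mathbf 1_v\perp\ker M$, and we invert $M$ on $(\ker M)^\perp$. ∎

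In particular, changing one row and column changes $\mathcal K$ and $\mathcal D$ by at most $2$.

Let $G$ be the inverse of $M$ on $(\ker M)^\perp$. If $u$ is supported on $S$ and $\phi=Gu$, then $\|\phi_S\|^2=\operatorname{Im}\phi^*u$. Hence
$$\|G_{SS}\|\le1. \tag{2}$$

## III. Random graph models and main results

The matrix $A$ carries independent weights $J$ on the edges of a graph with $N$ vertices. Their common law $P$ on $\mathbb R\setminus\{0\}$ is fixed and arbitrary. We consider two models.

* **ER.** Edges are present independently with probability $c/N$, where $c>0$ is fixed. Here $(p_k)$ denotes the Poisson law of mean $c$.
* **PD.** The graph is uniform among simple graphs with prescribed degrees $k_i$. Their empirical law tends to $(p_k)$, we have $N^{-1}\sum k_i^2\to\sum k^2p_k<\infty$, and $p_k>0$ for some $k\ge3$. Put $c=\sum kp_k$.

Call $\lambda$ *resonant* if, for some finite tree with independent $P$-distributed weights, it is an eigenvalue with positive probability. Resonant values are atoms of countably many mean spectral measures, so there are at most countably many. If $P$ has no atoms, only $0$ is resonant, because for $\lambda\neq0$ the characteristic polynomial is a nonzero polynomial in the weights. Throughout we assume:

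**(H)** The model is ER and $\lambda$ is arbitrary, or the model is PD and $\lambda$ is not resonant.

Let $T$ be the weighted Galton–Watson tree with offspring law $\hat p_k=(k+1)p_{k+1}/c$. Children are always listed in uniformly random order. The cavity equation expresses the field at a vertex through the fields of its children:
$$g=\Big(\lambda-\sum_jJ_j^2g_j\Big)^{-1}. \tag{3}$$
By convention $1/0=\infty$, and $g=0$ if some $g_j=\infty$.

A decoration of $T$ is *invariant* if, given the number of children of the root and their weights, the decorated subtrees are independent copies of the whole. A *regularized solution* $g^\epsilon$ is an invariant solution of (3) at $\lambda+i\epsilon$ with $\operatorname{Im}g^\epsilon<0$. One exists by Schauder's theorem for its law and Kolmogorov's extension theorem.

**Theorem 1.** Under (H), there is a measurable solution $g=g(T)$ of (3) to which all regularized solutions converge in probability, on the Riemann sphere, as $\epsilon\downarrow0$. If $\lambda$ is not resonant, then almost surely $g(T)\ne0,\infty$ and $J^2g(T)g(T')\ne1$, for independent $J,T,T'$.

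Let $g_\circ$ be given by (3) at a root with $k\sim(p_k)$ independent branches. Let $g^+$ be the field at the root of $T$ after $T'$ is attached to it with weight $J$. Define
$$\xi_{\rm v}=\xi(g_\circ),\qquad \xi_{\rm e}=\xi(g^+)-\xi(g(T)).$$
Let $F_N$ be a fixed real linear combination of $\mathcal K_N(\lambda)$ and $\mathcal D_N(\lambda)$ at finitely many thresholds. We use $\xi_{\rm v},\xi_{\rm e}$ also for the corresponding linear combinations, all evaluated on the same trees.

**Theorem 2.** In the ER model, for arbitrary real thresholds, $N^{-1/2}(F_N-\mathbb EF_N)$ converges in law and in all moments to a centered Gaussian with variance
$$\sigma^2=\operatorname{Var}\xi_{\rm v}-\frac c2\,\mathbb E\xi_{\rm e}^2 . \tag{4}$$
For $F_N=\mathcal K_N(\lambda)$, this variance is positive for every $\lambda$. For $F_N=\mathcal D_N(\lambda)$, it is positive exactly when $\lambda$ is resonant.

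At $\lambda=0$, let $(\alpha,\beta)$ be the smallest solution in $[0,1]^2$ of $\alpha=e^{-c(1-\beta)}$, $\beta=1-e^{-c\alpha}$. Then, for every $P$,
$$4\sigma^2_{\mathcal K}(0)=\sigma^2_{\mathcal D}(0)=\alpha+\beta-(\alpha-\beta)^2-c\alpha(1+\alpha-\beta), \tag{5}$$
while $\operatorname{Var}\big(\mathcal K_N(0)+\frac12\mathcal D_N(0)\big)=o(N)$.

**Theorem 3.** In the PD model, for non-resonant thresholds, the same convergence holds with the possibly vanishing variance
$$\sigma^2=\sum_kp_k\operatorname{Var}(\xi_{\rm v}\mid k)-\frac c2\operatorname{Var}\xi_{\rm e}. \tag{6}$$

**Corollary.** Let $h:\mathbb R\to\mathbb R$ have bounded variation. In the PD model, assume also that $h$ is continuous at every resonant point. Then $N^{-1/2}(\operatorname{Tr}h(A)-\mathbb E\operatorname{Tr}h(A))$ has a centered, possibly degenerate, Gaussian limit.

At non-resonant thresholds, Theorem 1 shows that (4) and (6) are the limits of their regularized versions. For Erdős–Rényi and regular graphs, those are the expressions in [1].

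## IV. The cavity equation on the real axis

### A. The core

Give every vertex of $T$ the label $*$, and repeatedly update all labels as follows. A vertex receives $0$ if a child has label $\infty$. Failing this, it receives $*$ if a child has label $*$. Otherwise it receives the value (3). By induction, a label other than $*$ never changes.

Let $\ell$ be the final label, and call the vertices with $\ell=*$ the *core*. For non-resonant $\lambda$, the labels $0$ and $\infty$ never occur, and the core consists of the vertices with infinite subtrees.

If $\mathbb P(\ell=*)=0$, we put $g=\ell$ and omit all arguments about the core. Otherwise, condition on the root being in the core. It has $n\ge1$ core children. The other children only replace $\lambda$ by the real number $\Lambda=\lambda-\sum J_j^2\ell_j$. Given $\Lambda$, $n$ and the weights, the subtrees of the core children are independent copies of the conditioned tree. Put
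$$s=\mathbb P(n=1),\qquad r=\mathbb En<\infty,\qquad f(t)=\mathbb Et^n .$$
Since $\mathbb P(n\ge2)>0$, we have
$$f(t)<t\qquad(0<t<1). \tag{7}$$

**Lemma 2.** There are a bounded measurable $V\ge1$ on the Riemann sphere and $\vartheta<1$ such that
$$\mathbb E\Big[V\Big(\frac1{\Lambda-J^2x}\Big);\,n=1\Big]\le\vartheta V(x)\quad(x\ne\infty),\qquad rV(0)\le\vartheta V(\infty).$$

*Proof.* In ER, $n$ is Poisson with parameter $b=c\,\mathbb P(\ell=*)$, conditioned to be positive. Hence
$$rs=\frac{(b/2)^2}{\sinh^2(b/2)}<1.$$
Take $V=1$ at finite points and $r<V(\infty)<1/s$.

In PD, let $H(x)$ be the probability that the Markov chain $x\mapsto(\Lambda-J^2x)^{-1}$, with steps conditioned on $n=1$, ever visits $\infty$. Started at $0$, this chain computes fields of finite trees, so $H(0)=0$ by non-resonance. Also $H(\infty)=1$, and $H$ is harmonic at finite points. Take $V=1+2rH$ and $\vartheta=\max(s,\frac12)$. ∎

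### B. Admissible markings

We supplement each field $g$, which lies in the closed lower half-plane or equals $\infty$, with a number $\tau\in[0,1]$. Write
$$\hat g=\frac{g}{1+ig},\qquad L(x,t)=(1-i\hat g)x-\hat gt .$$
Fix a small $\delta>0$, chosen in Step 1 below. An invariant marking $(g,\tau)$ is *admissible* if it has the following properties.

**(i)** Off the core, $(g,\tau)=(\ell,0)$. On the core, $\mathbb E[1-\tau\mid\ell=*]=\delta$.

**(ii)** At a core vertex having at most one child marked $(\infty,0)$,
$$(1-\tau)\Big|L\Big(x,\lambda x-\sum_jJ_jx_j\Big)\Big|^2\le\tau\sum_j\tau_j(1-\tau_j)|u_j|^2 \tag{8}$$
for all complex $x,x_j,u_j$ satisfying
$$L_j(x_j,J_jx)=\tau_ju_j\quad\text{for every child }j. \tag{9}$$

The proviso in (ii) makes the equations (9) linearly independent. Indeed, equation $j$ involves $x_j$ or $u_j$ unless that child is marked $(\infty,0)$, in which case it reads $x=0$. Consequently, **if a sequence of linear systems converges to (9), every solution of (9) is a limit of their solutions.** This is how (8) will pass to limits.

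It suffices to construct the joint law of the marks at the root and its children, together with their trees. Iteration and Kolmogorov's theorem then mark the whole tree [15].

A change of variables makes (8) easier to use. Define $y\in[0,\infty]$ and a form $q$ by
$$y=|1+ig|^2\frac{\tau}{1-\tau},\quad q(x,t)=\frac{|x-gt|^2}{y}\qquad(g\ne\infty),$$
$$y=\frac\tau{1-\tau},\quad q(x,t)=\frac{|t|^2}{y}\qquad(g=\infty),$$
with $0/0=0$. Taking $x_j=\ell_jJ_jx$ at children outside the core gives
$$q\Big(x,\Lambda x-\sum_{j\le n}J_jx_j\Big)\le\sum_{j\le n}q_j(x_j,J_jx). \tag{10}$$

Put $|g|_*=|g|$ for finite $g$, and $|\infty|_*=1$. If $y<\infty$, then (10) has the following consequences.

**(a)** If all $g_j$ are finite, then
$$g=\Big(\Lambda-\sum_jJ_j^2g_j\Big)^{-1},\qquad y\ge|g|_*^2\sum_jJ_j^2y_j .$$
For the equality, take $x=1$ and $x_j=J_jg_j$. For the inequality, take $x=0$ and $x_j=J_jt_j$, with finite $t_j\uparrow y_j$.

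**(b)** If some $g_j=\infty$, then
$$g=0,\qquad \frac1y\le\sum_{j:\,g_j=\infty}\frac{J_j^2}{y_j}.$$
For the equality, take $x=0$ and let $(x_j)$ be supported on one infinite child. For the inequality, take $x=1$ and $x_j=J_jg_j$ at the finite children.

### C. Uniqueness

**Proposition 1.** In every admissible marking, almost surely on the core, $g\ne0,\infty$, $0<y<\infty$, and (a) holds. The field $g$ is a function of $T$, and it is the same for all admissible markings.

*Proof.* Except in the construction of Step 3, probabilities are conditional on the root being in the core.

**Step 1: $y>0$.** Let $z=\mathbb P(y=0)$, so that $z\le\delta$. Suppose the root has $y=0$ and at most one core child has $y_j=0$. By (a) and (b), there are two possibilities:

* $n=1$, and the child has finite field and $y_1=0$;
* some child has $(g_j,y_j)=(\infty,0)$, and $g=0$.

Lemma 2 therefore gives
$$\mathbb E[V(g);y=0]\le\vartheta\,\mathbb E[V(g);y=0]+(\sup V)\,\mathbb E\min(nz,n^2z^2).$$
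The last term is $o(z)$ as $z\to0$, and $V\geq1$. Thus $z=0$ if $\delta$ is small enough, depending only on the law of the core.

**Step 2: completing the marking.** Call a core vertex *active* if $y<\infty$. In Steps 2 and 3 only, we modify inactive marks in successive rounds.

* An inactive vertex with an active child of field $\infty$ receives the mark (b), with equality and with the sum restricted to active children.
* Otherwise, if all its core children are active, it receives the mark (a), with equality.

Active marks are never changed. In the invariant marking obtained in the limit, a vertex is active exactly when it has an active child of field $\infty$, or all its core children are active. In the first case (b) holds, with the sum over active children, since later rounds only add terms to that sum. Every other active vertex satisfies (a). All active vertices have $0<y<\infty$.

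**Step 3: no active field is infinite.** Let $a$ and $a_0$ be the probabilities of being active with field $\infty$ and $0$, respectively. Then $a_0=1-f(1-a)$. Suppose that $a>0$. Since $a+a_0\le1$, we have $a<1$, and (7) gives $a_0>a$.

Take a central vertex with $k\sim(p_k)$ independent marked branches $m_j$. For each $j$, let $m'_j$ be the tree formed by the center and the other branches. Its root is marked according to the conditional law given those branches. Size-biasing gives
$$\mathbb E\sum_j\Phi(J_j,m_j,m_j')=c\,\mathbb E\,\Phi(J,m,m'), \tag{11}$$
where $J,m,m'$ are independent. In particular, bounded functions that are antisymmetric in $m,m'$ contribute zero.

Call an edge *singular* if both its ends are active and either $J^2gg'=1$ or $\{g,g'\}=\{0,\infty\}$. Following the weights used by Salez [11], define on singular edges
$$\chi(m,m')=\frac{J^2y}{J^2y+y'/|g'|_*^2}\quad(g'\ne0),\qquad \chi(m,m')=1-\chi(m',m)\quad(g'=0).$$
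When $J^2gg'=1$, the first expression equals $(y/|g|)/(y/|g|+y'/|g'|)$. Hence $\chi(m,m')+\chi(m',m)=1$ in all cases.

Singular edges at the center require that no neighbor has label $\ell=\infty$ and that $n\ge2$ neighbors are in the core. We restrict all expectations in this step to that event. Let $n_\infty$ and $n_0$ count the active neighbors with fields $\infty$ and $0$. Write $\chi_j=\chi(m_j,m'_j)$.

* If $n_\infty\ge2$, the singular edges are those leading to the $n_\infty$ active infinite neighbors. By (b), $1-\chi_j\ge(J_j^2/y_j)/\sum_iJ_i^2/y_i$, where the sum runs over these neighbors. So $\sum\chi_j\le n_\infty-1$.
* If $n_\infty=1$, no edge is singular.
* If $n_\infty=0$, a singular edge requires the event $\mathcal R$ that all $n$ core neighbors are active, with finite fields satisfying $\sum J_j^2g_j=\Lambda$. On $\mathcal R$, all $n$ edges are singular. By (a), $\chi_j\le J_j^2y_j/\sum_iJ_i^2y_i$, so $\sum\chi_j\le1$.

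Apply (11) to $2\chi-1$ on singular edges. Apply it also to the difference between the indicators of the types $(0,\infty)$ and $(\infty,0)$. We obtain
$$\mathbb E[n-2;\mathcal R]\le\mathbb E[n_\infty-2;\,n_\infty\ge2], \tag{12}$$
$$\mathbb E[n_0;\mathcal R]=\mathbb E[n_\infty;\,n_\infty\ge2]>0. \tag{13}$$

*The ER model.* For $Z$ Poisson with mean $t$, put
$$\psi(t)=1-\frac{2}{\mathbb E[Z\mid Z\ge2]},$$
which is strictly increasing. For every integer $l\ge0$,
$$\mathbb E[Z+l-2;\,Z+l\ge2]\ge\psi(t)\,\mathbb E[Z;\,Z+l\ge2]. \tag{14}$$
This is an equality for $l=0$ and is immediate for $l\ge2$. For $l=1$ it reduces to $(1-e^{-t})^2\le2(1-e^{-t}-te^{-t})$, that is, to $t\le\sinh t$.

Before the restriction $n\ge2$ is imposed, $n_0$ is Poisson with mean $ba_0$. It is independent of the other neighbors and does not affect the equation defining $\mathcal R$. Thus (14), with $l=n-n_0$, bounds the left side of (12) from below by $\psi(ba_0)\mathbb E[n_0;\mathcal R]$. The right side equals $\psi(ba)\mathbb E[n_\infty;n_\infty\ge2]$. By (13), $\psi(ba_0)\le\psi(ba)$, contradicting $a_0>a$.

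*The PD model.* Define the *shallow* vertices as the smallest class of active vertices that contains those with $g=0$ and those whose core children are all shallow. Call the other active vertices *deep*. A nonzero shallow field is the field of a finite subtree. By non-resonance, infinite fields are therefore deep, and on $\mathcal R$ the number $l$ of deep neighbors is at least one.

On $\mathcal R$, there are $n-l$ edges with $m_j$ shallow and $m_j'$ deep, and $\mathbf 1_{l=1}$ edges of the reverse type. When $n_\infty\ge2$, all singular edges are of the reverse type. By (11),
$$\mathbb E[n_\infty;\,n_\infty\ge2]=\mathbb E[n-l-\mathbf 1_{l=1};\mathcal R]\le\mathbb E[n-2;\mathcal R].$$
This contradicts (12).

Thus $a=0$ in both models. Return to the original marking. A vertex with $y<\infty$ must now be in case (a), so all its core children have $y_j<\infty$. The probability $t=\mathbb P(y<\infty)$ satisfies $\delta\le t\le f(t)$, and (7) gives $t=1$. This proves the first assertion.

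**Step 4: either the law of $g$ has no atoms, or $g$ and $J^2$ are constant.** Let $Q(\cdot)$ denote the largest atom of a law. Let $X_1,X_2,\dots$ be independent copies of $X=J^2g$. For $k\ge2$,
$$Q(X_1+\dots+X_k)\le Q(X_1+X_2)\le Q(X)\le Q(g).$$
On the other hand, (a) gives
$$Q(g)\le\sum_k\mathbb P(n=k)\,Q(X_1+\dots+X_k).$$
If $Q(g)>0$, it follows that $Q(X_1+X_2)=Q(X)>0$. Then, for some $x$, the value $x-X_1$ is almost surely a largest atom of $X$. So $X$ has finite support.

The variable $g$ takes at most as many values as $X$. By (a), it takes at least as many as $X_1+X_2$. This forces $X$ to be constant, and hence also $g$ and $J^2$.

**Step 5: two markings agree.** Sample two admissible markings independently given $T$. The pair is invariant. Put $\gamma=|g-g'|/\sqrt{yy'}$. By (a) and Cauchy–Schwarz,
$$\gamma\le\frac{\big|\sum J_j^2(g_j-g_j')\big|}{\sqrt{\sum J_j^2y_j\,\sum J_j^2y_j'}}\le\frac{\sum J_j^2|g_j-g'_j|}{\sum J_j^2\sqrt{y_jy_j'}}. \tag{15}$$
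The right side is a weighted mean of the $\gamma_j$. Suppose that $\gamma^*=\operatorname{ess\,sup}\gamma$ lies in $(0,\infty]$.

*Case 1: $\mathbb P(\gamma=\gamma^*)>0$.* A vertex can attain $\gamma^*$ only if all its core children do. By (7), $\gamma=\gamma^*$ almost surely, and all the inequalities used in (15) are equalities.

On $\{n\ge2\}$, independent children then share the same ratio $y_j/y_j'$ and the same argument of $g_j-g'_j$. Both quantities are therefore deterministic. Equality in (a) now gives $|g|=|g'|$. The identity $g-g'=gg'\sum J_j^2(g_j-g'_j)$ gives $gg'>0$. Thus $g'=\bar g$. Both lie in the closed lower half-plane, so $g=g'$, a contradiction.

*Case 2: $\mathbb P(\gamma=\gamma^*)=0$.* Let $\rho$ be a subsequential limit, as $t\uparrow\gamma^*$, of the law of $(g,g')$ given $\gamma>t$. If the root has $\gamma>t$, then so does a child. Sum over the choice of this child, and call it child $1$. The remaining data are independent of its marks. They carry total mass $s$ on $\{n=1\}$ and $r-s$ on $\{n\ge2\}$.

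Fix these data, with $n\ge2$. The siblings have $\gamma_j<\gamma^*$. Since $\sqrt{y_1y_1'}\ge|g_1-g_1'|/\gamma^*$, the right side of (15) stays below a constant smaller than $\gamma^*$ as long as $g_1,g_1'$ stay in a bounded set. So, in the limit, only the set $\mathcal I=\{g_1=\infty\text{ or }g'_1=\infty\}$ contributes. By the reverse Fatou lemma,
$$1\le s+(r-s)\rho(\mathcal I).$$
One marginal of $\rho$, say the first, $\rho_1$, therefore has an atom at $\infty$. In particular $g$ is unbounded, so its law has no atoms by Step 4.

The same union bound, tested against nonnegative continuous functions, gives
$$\rho_1\le s\,\operatorname{Law}\Big(\frac1{\Lambda-J^2x}\Big)+(r-s)\operatorname{Law}\Big(\frac1{\Lambda-\Sigma-J^2x}\Big).$$
Here $x\sim\rho_1$ is independent of the other variables, and $\Sigma$ is the contribution of the siblings. In the first term $n=1$. In the second term $n\geq2$ is size-biased, and $\Sigma$ has no atoms given $\Lambda$ and $J$.

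Let $\mathcal A$ be the countable set of atoms of $\rho_1$, and integrate $V\mathbf 1_{\mathcal A}$. The atomless part of the law of $x$ contributes nothing. Finite atoms contribute only to the first term. The atom at $\infty$ is sent to $0$, with total weight $r$. Lemma 2 gives
$$\int_{\mathcal A}V\,d\rho_1\le\vartheta\int_{\mathcal A}V\,d\rho_1,$$
which contradicts $\rho_1(\{\infty\})>0$.

Hence $g=g'$. Applying this to two copies of one marking shows that $g$ is a function of $T$. ∎

### D. Proof of Theorem 1

Off the core, induction on the rounds gives $g^\epsilon=\ell+O(\epsilon)$ if $\ell$ is finite, and $1/g^\epsilon=O(\epsilon)$ if $\ell=\infty$. The constants depend on $T$. For the parent of an infinite child, use $|\operatorname{Im}g^\epsilon_j|\ge\epsilon|g_j^\epsilon|^2$ and $|g^\epsilon|\le1/(J_j^2|\operatorname{Im}g^\epsilon_j|)$.

Put $y=|\operatorname{Im}g^\epsilon|/\theta$, choosing $\theta>0$ so that $\mathbb E[1-\tau\mid\ell=*]=\delta$. Then $y\ge|g^\epsilon|^2\sum J_j^2y_j$, and
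$$x-g^\epsilon\Big((\lambda+i\epsilon)x-\sum J_jx_j\Big)=g^\epsilon\sum J_j(x_j-g_j^\epsilon J_jx).$$
Cauchy–Schwarz gives (8) at $\lambda+i\epsilon$. Every subsequential limit is therefore admissible, after $\tau$ is reset to zero off the core. This reset is harmless, because we may take $u_j=0$ there. Proposition 1 identifies the limit as $g(T)$, and convergence in probability follows.

Let $\lambda$ be non-resonant. Then $g\ne0,\infty$ both on and off the core. The event $J^2g(T)g(T')=1$ is null for two finite trees. It is also null when a tree is infinite, provided the core law has no atoms.

It remains to consider the constant case of Step 4. Choose $k\ge2$ with $\hat p_k>0$. If $\hat p_0>0$, compare a root having $k$ core children with a root having one core child and $k-1$ leaves. This gives $g=1/\lambda$, contradicting $1/g=\lambda-kJ^2g$. So all trees are infinite. Finally, $J^2g^2=1$ would give $y\ge y_1+\dots+y_n$. That is impossible, since $y$ and $y_1$ have the same law on $(0,\infty)$ and $\mathbb P(n\ge2)>0$. ∎

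## V. The resolvent of the finite graph

In ER, take $B=A$, and put each vertex in $S$ independently with probability $N^{-2/3}$.

In PD, we work for now with the configuration multigraph, obtained by pairing half-edges uniformly. *Cut* each edge independently with probability $N^{-2/3}$. Let $B$ be the matrix of the remaining edges, and let $S$ be the set of endpoints of the cut edges. With high probability these endpoints are distinct.

For $w\in S$, let $g_w$ be the field at $w$ with the absorption at $w$ itself removed. Thus $G_{ww}=\hat g_w$. Let $T_w$ be the ball of radius $R_N$ around $w$ in $B$, where $R_N\to\infty$ slowly.

By the usual exploration coupling, the balls around finitely many uniform vertices of $S$ agree with independent truncated copies of $T$ with high probability. They are disjoint and contain no other absorbing vertices. This convergence is in total variation. By Lusin's theorem, measurable functions of the trees therefore pass to weak limits just as continuous ones do.

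**Proposition 2.** For $w$ uniform in $S$, the pair $(T_w,g_w)$ converges in law to $(T,g(T))$. With high probability, $g_w$ equals the label of $w$ whenever that label is decided within $R_N$ rounds.

*Proof.* **Decided labels.** A decided vertex $v$ has a finitely supported vector $\phi^v$ on its subtree such that $(\lambda-B)\phi^v=a\mathbf 1_v$ on that subtree and $\phi^v_v/a=\ell_v$. We construct it by induction on the rounds. If a child has label $\infty$, use that child's vector. Otherwise, normalize the children's vectors to have $a=1$ and take $\mathbf 1_v+\sum J_j\phi^j$. Lemma 1 now gives the second assertion.

For the first assertion, we construct an admissible marking from any subsequential limit.

**The marks.** Form $W\subset S$ by keeping each vertex with probability $N^{-1/6}$. For $\theta>0$, define
$$\mathcal Q(X)=\theta\|MX\|^2+\|X_W\|^2,\qquad C=(\theta M^*M+\Pi_W)^{-1}\ \text{ on }(\ker M)^\perp .$$
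For $u$ supported on $W$, we have $u^*Cu=\mathcal Q(Cu)\ge\|(Cu)_W\|^2$. Hence $0\le C_{WW}\le1$. Put $\tau_w=C_{ww}$. Cauchy–Schwarz gives
$$|X_w|^2\le\tau_w\mathcal Q(X)\quad\text{for all }X. \tag{16}$$
As $\theta$ increases from $0$ to $\infty$, each $\tau_w$ decreases continuously and strictly from $1$ to $0$. The initial value follows from (16) with $X=\mathbf 1_w$.

Let $W_*$ consist of the vertices of $W$ that are undecided after $R_N$ rounds. Choose $\theta=\theta(\omega)$, as a function of $\omega=(B,S,W)$, so that $1-\tau_w$ has average $\delta$ on $W_*$. Let $\nu(\omega)$ be the empirical law over $W$ of $(T_w,g_w,\tau_w\mathbf 1_{w\in W_*})$.

**Removing a vertex.** Choose $o$ uniformly in $W$. Let $v_1,\dots,v_d$ be its neighbors, with weights $J_j$. With high probability they are distinct and outside $S$. Form $\omega'=(B',S',W')$ by deleting $o$ and adding these neighbors to both $S$ and $W$. Primes will refer to $\omega'$. Put $U=W\setminus\{o\}$. We need three facts.

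*First, given $\omega'$, $d$ and the weights, the $v_j$ are a uniform sample without replacement from $W'$.* Indeed, on the high-probability events above, every choice reconstructs a pair $(\omega,o)$ of the same probability. In PD, this holds because the probability of a partial pairing depends only on its size. The blocks $G'_{W'W'}$ and $C'_{W'W'}$ are contractions. Hence their $d\times d$ blocks $\tilde G,\tilde C$ at the $v_j$ have off-diagonal entries tending to zero in probability.

*Second, $G\mathbf 1_o$ and the vectors $G'\mathbf 1_{v_j}$ have norm tending to zero on $U$.* By (2), their norms on $S\setminus\{o\}$ are at most one. They depend only on $(B,S,o)$, and $U$ is a uniform subset of $S\setminus\{o\}$ of vanishing relative size.

*Third, $\nu(\omega)$ and $\nu(\omega')$ are asymptotically equal.* At a common value of $\theta$, the differences $G_{UU}-G'_{UU}$ and $C_{UU}-C'_{UU}$ have rank $O(d+1)$. To see this, regard $o$ as isolated in $\omega'$, apply the resolvent identity to regularized inverses, and remove the regularization. Both differences have norm at most two. Their trace norms give
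$$\sum_{w\in U}\big(|\hat g_w-\hat g'_w|+|\tau_w-\tau_w'|\big)=O(d+1).$$
Also, only $o(|W|)$ of the balls $T_w$ change. Hence, for some $\delta_N\to0$, the number $\theta(\omega')$ lies with high probability between the two values of $\theta$ that give the averages $\delta\pm\delta_N$ in $\omega$. These two values do not depend on $o$. By monotonicity, the oscillation of $\tau_w$ between them has average $2\delta_N$ on $W_*$. This proves the third fact. It also lets us compute $\tau_o$ at $\theta(\omega')$ when $o\in W_*$, with an error tending to zero.

Pass to a subsequence along which the empirical laws and all the marks converge jointly. Conditional on the limit $\nu$ of $\nu(\omega)$, the marked tree at $o$ has law $\nu$. Conditional also on $d$ and the weights, the marked trees at the $v_j$ are independent with law $\nu$. Almost surely, the tree marginal of $\nu$ is the law of $T$, and (i) holds.

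**The inequality.** Use $\theta=\theta(\omega')$. Suppose that bounded $x$, $\mathbf x=(x_j)$ and $u=(u_j)$ satisfy
$$\mathbf x=\tilde G(xJ+i\mathbf x)+\tilde Cu,\qquad J=(J_j). \tag{17}$$
Define
$$Y=C'\sum_ju_j\mathbf 1_{v_j},\qquad X^0=x\mathbf 1_o+G'\sum_j(J_jx+ix_j)\mathbf 1_{v_j}+Y.$$
By (17), $X^0_{v_j}=x_j$. Therefore
$$MX^0=M'Y+a\mathbf 1_o,\qquad a=(\lambda+i)x-\sum_jJ_jx_j.$$
The vector $X=X^0-aG\mathbf 1_o$ then satisfies
$$MX=M'Y,\qquad X_o=L\Big(x,\lambda x-\sum_jJ_jx_j\Big).$$
By the second fact, $\|X_U-Y_U\|\to0$. Since $\mathcal Q'(Y)=u^*\tilde Cu$, we get
$$\mathcal Q(X)=|X_o|^2+u^*\tilde Cu-\|\tilde Cu\|^2+o(1).$$
Insert this in (16), and use Skorokhod's representation to make the convergence almost sure. The system (17) converges to (9), and the inequality converges to (8). By the observation after (9), this proves (ii), again taking $u_j=0$ off the core.

Thus $\nu$ is almost surely admissible, and Proposition 1 identifies its field. Since $o$ is also uniform in $S$, the result follows. ∎

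## VI. Statistical properties of the index

Let $\bar F$ be obtained from $F_N$ by using $\mathcal K(M)$ and $\mathcal D(M)$ and averaging over $S$, or over the cuts. By Lemma 1,
$$|\bar F-F_N|=O(N^{1/3}).$$
It therefore suffices to treat $\bar F$.

We call a uniformly bounded increment $\Delta$ *local with limit* $\xi$ if
$$\lim_{R\to\infty}\limsup_{N\to\infty}\|\Delta-\xi_R\|_2=0.$$
Here $\xi_R$ is the conditional expectation of $\xi$ given the trees to depth $R$, evaluated on the corresponding balls in the graph. It is set to zero if the balls are not trees.

### A. Erdős–Rényi graphs

**Local increments.** Write $\Delta_v=\bar F(A)-\bar F(A-v)$. The triple $(A,S,v)$, with $v$ uniform, is within $o(1)$ in total variation of $(A,S\setminus\{w\},w)$, with $w$ uniform in $S$. The function $\xi$ is continuous away from $0$ and $\infty$. Those two values occur only off the core, where Proposition 2 gives exact equality. By Lemma 1, $\Delta_v$ is local with limit $\xi_{\rm v}$.

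Let $\Delta_e$ be the change in $\bar F$ when the entry at $e=\{u,v\}$ is changed from $0$ to $J$. It is the difference between the values of $\Delta_u$ with and without this edge. For uniform $v$, the graph with the edge has density $N\deg(u)/(c(N-1))$ relative to $A$, and this density is uniformly integrable. Hence $\Delta_e$ is local with limit $\xi_{\rm e}$.

**Only trees contribute.** Let $\bar F=\sum_HF_H$ be the Hoeffding decomposition in the independent entries. It is indexed by sets $H$ of vertex pairs. Let $\mathcal T_L$ be the family of trees with between $1$ and $L$ edges. We claim that
$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\sum_{H\notin\mathcal T_L}|H|\,\|F_H\|_2^2=0. \tag{18}$$

For any bounded $\phi$, let $\Delta_H\phi$ be its iterated edge increment. Let $I_e$ be the indicator that $e$ is present, and let $\mathbb E_e$ average the entry at $e$. Then
$$\phi_H=\prod_{e\in H}(1-\mathbb E_e)\Big[\prod_{e\in H}I_e\;\mathbb E(\Delta_H\phi\mid J_H)\Big]. \tag{19}$$
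In particular, for $e\in H$,
$$\|F_H\|_2^2\le\frac cN\,\mathbb E_J\|(\Delta_e)_{H-e}\|_2^2 .$$
By locality, it is enough to consider a bounded $\phi$ depending on the radius-$R$ neighborhood of a fixed pair $e$. We must show that its components with $H+e\notin\mathcal T_L$ have small total squared norm.

Large sets are negligible, because
$$\sum_H|H|\,\|\phi_H\|_2^2\le\frac cN\sum_{e'}\mathbb E(\Delta_{e'}\phi)^2=O_R(1).$$
Now fix $|H|=m$. Suppose that $H+e$ has $j+1$ components and $l$ independent cycles. There are $O(N^{m+j-l})$ such sets. The increment $\Delta_H\phi$ vanishes unless boundedly many edges of $A$ connect these components, which has probability $O(N^{-j})$. By (19), the total contribution is
$$O(N^{m+j-l}N^{-m}N^{-2j})=O(N^{-j-l}).$$
It vanishes unless $H+e$ is a tree. This proves (18).

**Normality.** Fix $L$. By (19), $|F_H|\le C_L\prod_{e\in H}(I_e+c/N)$ for $H\in\mathcal T_L$. A joint cumulant of $F_{H_1},\dots,F_{H_k}$ vanishes unless $H=\bigcup H_i$ is connected, and it is $O(N^{-|H|})$. A connected $H$ has at most $|H|+1$ vertices. Thus every cumulant of $\sum_{H\in\mathcal T_L}F_H$ is $O(N)$. After division by $\sqrt N$, all cumulants of order at least three tend to zero. By (18), the central limit theorem follows once the variance is shown to converge.

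**The variance.** Let $v(H)$ be the number of vertices of $H$, and let $\mathbb E_v$ average the entries at $v$. A tree has $v(H)-|H|=1$. Hence (18) gives
$$\operatorname{Var}\bar F=\sum_H\big(v(H)-|H|\big)\|F_H\|_2^2+o(N)=\sum_v\|\bar F-\mathbb E_v\bar F\|_2^2-\sum_e\|\bar F-\mathbb E_e\bar F\|_2^2+o(N).$$
We have $\bar F-\mathbb E_v\bar F=\Delta_v-\mathbb E_v\Delta_v$. Two independent resamplings of the edges at $v$ produce asymptotically independent trees. So the first sum is $N\operatorname{Var}\xi_{\rm v}+o(N)$. The second is $\frac c2N\,\mathbb E\xi_{\rm e}^2+o(N)$. This proves (4). Vertex exposure, Lemma 1 and Azuma's inequality give uniform sub-Gaussian tails, so all moments converge.

**Positivity.** The evaluation of the second sum, together with (18), gives
$$\frac c2\,\mathbb E\xi_{\rm e}^2\le L\sigma^2+o_{L\to\infty}(1).$$
Thus $\sigma^2=0$ forces $\xi_{\rm e}=0$ almost surely. Every finite shape of $T$ has positive probability, and on finite trees $\xi_{\rm e}$ is the exact increment. So $\sigma^2=0$ would imply that every finite weighted tree almost surely has the same value of $F$ as the edgeless graph on its vertices.

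For the index this is false: a large star has, with positive probability, eigenvalues $\pm(\sum J_j^2)^{1/2}$ of modulus greater than $|\lambda|$. For the multiplicity it is false at every resonant $\lambda\neq0$ by definition, and at $\lambda=0$ for a single edge. At non-resonant $\lambda$, the multiplicity components of $\xi_{\rm v}$ and $\xi_{\rm e}$ vanish by Theorem 1.

**The threshold zero.** Here the only labels are $\infty$, $0$ and $*$. The update rule shows that $\infty$ and $0$ have probabilities $\alpha$ and $\beta$.

There is a purely imaginary regularized solution, so core fields are purely imaginary. By (1), the vertex increment of $\mathcal K+\frac12\mathcal D$ is then $\frac12$ for all three labels. The edge increment is zero. Hence this combination has variance $o(N)$, and $4\sigma_{\mathcal K}^2=\sigma^2_{\mathcal D}$.

For $\mathcal D$, we have $\xi_{\rm v}=\mathbf 1_{\ell=\infty}-\mathbf 1_{\ell=0}$. The edge increment is $-2$ for the labels $(\infty,\infty)$, is $-1$ for $(\infty,*)$ and $(*,\infty)$, and is zero otherwise. Thus
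$$\mathbb E\xi_{\rm e}^2=4\alpha^2+2\alpha(1-\alpha-\beta),$$
and (4) becomes (5). Theorem 2 is proved. ∎

For example, $c=3$ gives $\sigma^2_{\mathcal K}(0)\approx0.026$.

### B. Graphs with prescribed degrees

**Local increments.** Forcing a bounded number of uniform edges to be cut changes the law by $o(1)$ in total variation, compared with selecting them among the cut edges. Given $(B,S)$, the ends $u,v$ of a uniform cut edge form a uniform pair in $S$. Hence $G_{uv}\to0$ by (2).

By Proposition 2 and Theorem 1, the Schur complement of $M+i0$ on $\{u,v\}$ converges to the first matrix below. After the edge is restored, it converges to the second:
$$\begin{pmatrix}1/g+i&0\\0&1/g'+i\end{pmatrix},\qquad \begin{pmatrix}1/g&-J\\-J&1/g'\end{pmatrix}.$$
Both matrices are almost surely invertible, with nonzero diagonal entries. Delete $u$ and then $v$, using Lemma 1. The increment from restoring the edge is local, with limit
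$$\xi_{\rm e}+[\xi(g)-\xi(\hat g)]+[\xi(g')-\xi(\hat g')]. \tag{20}$$
Deleting the vertices in the other order shows that $\xi_{\rm e}$ is symmetric in $T,T'$. Put
$$\eta(T)=\mathbb E[\xi_{\rm e}\mid T]-\mathbb E\xi_{\rm e},\qquad \zeta=\xi_{\rm e}-\mathbb E\xi_{\rm e}-\eta(T)-\eta(T').$$

**The martingale.** Order the edges by independent uniform times in $[0,1]$, and reveal them in that order with their weights. Let $\mathcal F_j$ be generated by the first $j$ edges, and let $D_j$ be the Doob increments of $\bar F$.

Suppose edge $j$ pairs the half-edges $a,b$. Choose $a',b'$ uniformly among the half-edges that were free before step $j$. Unless $j$ is among the last $o(N)$ steps, they lie with high probability on two further edges $a'a''$ and $b'b''$. Replace the three edges by $a'b'$, with a fresh weight, and by $aa''$ and $bb''$. This is the usual switching coupling of the laws given $\mathcal F_j$ and given $\mathcal F_{j-1}$. Including the degenerate choices, it changes boundedly many edges, so $|D_j|=O(1)$.

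The two graphs agree when the three edges are cut. Their values of $\bar F$ therefore differ by six increments of the form (20), in which the bracketed terms cancel. The local limit of the difference is
$$\xi_{\rm e}(a,b)+\xi_{\rm e}(a',a'')+\xi_{\rm e}(b',b'')-\xi_{\rm e}(a',b')-\xi_{\rm e}(a,a'')-\xi_{\rm e}(b,b'').$$
Averaging over the four primed trees and the other weights gives $\zeta(T_a,T_b,J)$.

Let $T^t$ be the root cluster of Bernoulli$(t)$ edge percolation on $T$, recorded with its weights and the offspring numbers of its vertices. Suppose a fraction $t<1$ of the edges has been revealed. The remaining half-edges are paired uniformly. The empirical law of the revealed clusters seen from them converges, at every fixed depth, to the law of $T^t$; this follows from the exploration coupling with two starting points.

Consequently, conditioning on $\mathcal F_j$ amounts asymptotically to conditioning on $J,T_a^t,T_b^t$, with the other four trees left independent. After $\zeta$ is approximated at finite depth, $N^{-1}\sum_jD_j^2$ is approximated in $L^1$ by an edge average of a bounded local function of the time-marked graph. The same two-point coupling gives the law of large numbers for this average. Hence, in probability,
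$$\frac1N\sum_jD_j^2\longrightarrow\sigma^2:=\frac c2\int_0^1\mathbb E\Big[\mathbb E(\zeta\mid J,T^t,T'^t)^2\Big]dt. \tag{21}$$
Bounded increments and (21) are sufficient for the martingale central limit theorem [19]. It gives a Gaussian limit with variance $\sigma^2$.

**The variance.** We decompose $L^2(T)$ into orthogonal levels $\mathcal H_0,\mathcal H_1,\dots$, by induction on the depth and then by closure. Given the root degree, the space is a tensor product over the branches. In one branch, constants have level $0$, and mean-zero functions in $L^2(J)\otimes\mathcal H_m$ have level $m+1$. Levels add across branches. Each branch is revealed with probability $t$, so the same induction gives
$$\mathbb E\big[\mathbb E(\phi\mid T^t)^2\big]=\sum_mt^m\|\phi_m\|_2^2 .$$
Let $U_{ab}=U_{ba}$ be the squared norm of the component of $\zeta$ in $L^2(J)\otimes\mathcal H_a\otimes\mathcal H_b$. Then (21) reads
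$$\sigma^2=\frac c2\sum_{a,b}\frac{U_{ab}}{a+b+1}.$$

At a root with $k\sim(p_k)$ branches, put
$$\zeta_{\rm v}=\xi_{\rm v}-\mathbb E[\xi_{\rm v}\mid k]-\sum_j\eta(T_j).$$
Let $\mathbb E_j$ average over branch $j$, and let $T^{-j}$ be the tree without that branch. The definition of $\xi_{\rm e}$ gives
$$(1-\mathbb E_j)\zeta_{\rm v}=\zeta(T^{-j},T_j,J_j). \tag{22}$$
Let $Z_m$ be the squared norm of $\zeta_{\rm v}$ at level $m$, so that $Z_0=0$. Write $m$ as the sum of the branch levels. By (22), size-biasing and symmetry,
$$mZ_m=c\sum_{a+b+1=m}(b+1)U_{ab}=\frac c2(m+1)\sum_{a+b+1=m}U_{ab}.$$
Dividing by $m$ and summing gives
$$\sigma^2=\mathbb E\zeta_{\rm v}^2-\frac c2\,\mathbb E\zeta^2 .$$

Finally, $\zeta$ is orthogonal to functions of $T$ alone and to functions of $T'$ alone. By (22) and size-biasing, $\zeta_{\rm v}$ is therefore orthogonal to $\sum_j\eta(T_j)$. It follows that
$$\mathbb E\operatorname{Var}(\xi_{\rm v}\mid k)=\mathbb E\zeta_{\rm v}^2+c\,\mathbb E\eta^2,\qquad \operatorname{Var}\xi_{\rm e}=\mathbb E\zeta^2+2\,\mathbb E\eta^2 .$$
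These identities prove (6).

**Simple graphs.** Our assumptions imply $\sum k_i=\Theta(N)$, $\sum k_i^2=O(N)$ and $\max k_i=o(\sqrt N)$. Under these conditions, Janson [18, Theorems 2.1 and 3.2] proves that $O_{\mathbb P}(1)$ switchings turn the multigraph into a graph within $o(1)$ in total variation of the uniform simple graph. Each switching changes $F_N$ by $O(1)$. So the Gaussian limit transfers, with the multigraph mean as centering.

Azuma's inequality gives sub-Gaussian tails about that mean. They persist after conditioning on simplicity, whose probability is bounded below [18, Eq. (1.3)]. Thus the two means differ by $o(\sqrt N)$, and all moments converge. Theorem 3 is proved. ∎

### C. Test functions of bounded variation

Let $dh$ be the Stieltjes measure of the right-continuous version of $h$. Then
$$\operatorname{Tr}h(A)=Nh(+\infty)-\int\mathcal K_N(\lambda)\,dh(\lambda)+\sum_\lambda\big(h(\lambda)-h(\lambda+)\big)\mathcal D_N(\lambda).$$
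After centering and division by $\sqrt N$, this is an integral of variables uniformly bounded in $L^2$, against a finite signed measure. In PD, that measure gives no mass to resonant thresholds.

Replace the integral by an average over $m$ independent samples from the normalized total variation of the measure, with the appropriate signs and total mass. The $L^2$ error is $O(m^{-1/2})$, uniformly in $N$. Given the samples, Theorem 2 or 3 gives a Gaussian limit. As $m\to\infty$, its variance converges in probability to the double integral of the limiting covariance. This proves the Corollary. ∎

## VII. Final remarks

For weighted Erdős–Rényi graphs, the index has nondegenerate Gaussian fluctuations of order $\sqrt N$ at every real threshold. The same holds for the multiplicity of every resonant eigenvalue. The variance is a vertex term minus an edge term because only trees contribute, and a tree has one more vertex than it has edges. The proof never distinguishes localized from extended states.

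At resonant thresholds we used the Poisson law in Lemma 2 and in (14). For other degree distributions, we do not determine the limit law at these thresholds, nor characterize when (6) vanishes. Our results also give no rate of convergence and do not address the large deviations predicted in [4]. At $\lambda=0$, we prove only that the Erdős–Rényi index with zero eigenvalues counted one half has variance $o(N)$. The logarithmic growth suggested in [1] is not established here.
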